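\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expc}{\exp^{*}}
\newcommand{\gh}{\widehat{g}}

\title{Self-Calibration and Its Dose Cost\\ in Particle Beam Metrology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turning a particle beam micrograph into a map of secondary electron (SE) yield requires the mean detector response to one SE, which is ordinarily found in a separate experiment. We show that a time-resolved micrograph supplies this calibration itself, and we determine the dose that it takes. We assume Poisson emission, a linear detector, and that every pulse is resolved. Yield and beam current may vary arbitrarily from pixel to pixel within fixed ratios, the dose per pixel is bounded, and the single-SE response has an unknown distribution on a known interval $[a,b]$ with $a>0$. For $n$ pixels with yields up to $H\to\infty$, the minimax relative calibration error has three regimes. For $n$ polynomial in $H$, it descends a staircase whose levels we find exactly. For larger $n$, it decays more slowly than any power of $n$, with an exponent that we find to first order. Beyond a transition at $\log n=H$, it is $(e^{H}/n)^{1/2+o(1)}$. These limits are unchanged by a featureless sample, a known beam current, and an oracle that counts the ions. For bounded yields, we also obtain error $n^{-1/2+o(1)}$ for responses with tails $\exp(-|u|^\kappa)$, $\kappa>1$, and we show that self-calibration can be impossible when $\kappa=1$.
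\end{abstract}

\section{Introduction}

The detector of a scanning electron or helium ion microscope reports volts, whereas metrology asks for the \emph{SE yield} $\eta$, the mean number of detected secondary electrons (SEs) per incident particle. Time-resolved (TR) measurement retains the individual detector pulses at each pixel and thereby mitigates source shot noise~\cite{Peng20,Peng21,ICAM}. To put the result on a physical scale, one still needs the mean response of the detector to a single SE.

Agarwal, Peng, and Goyal~\cite{APG} obtain this number from a dedicated experiment. They image a featureless sample at a known beam current, infer $\eta$ from the fraction $e^{-\eta}$ of particles that produce no pulse, and fit a Gaussian model of the single-SE response. They point out that the Gaussian model is unphysical and that the dose must be very high. Indeed, at total dose $D$ the shortfall $De^{-\eta}$ in the pulse count exceeds the shot noise $\sqrt D$ only when $D>e^{2\eta}$. The beam current must also be known to relative accuracy $e^{-\eta}$, although its readings can fluctuate by 10\%~\cite{ICAM}.

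In this paper, we remove the featureless sample, the known current, and the parametric model together, and we find the fundamental limits of what remains. Each pixel now has two unknown parameters and contributes only a few pulses, as in the incidental parameter problem of Neyman and Scott~\cite{NS}. The information that makes calibration possible is that pulses from one pixel share a yield. Three pulses per pixel turn out to be enough.

Earlier work removes these requirements one at a time. Seidel \emph{et al.}~\cite{Seidel} estimate a varying beam current, but from perfectly counted SEs. Saldanha \emph{et al.}~\cite{Saldanha} calibrate photomultipliers without a response model, using a triggered source of constant intensity and the fraction of empty triggers. In statistics, recovering the summands of a Poisson sum is called decompounding~\cite{BG}. Duval and Kappus~\cite{DK} give a consistent method when the mean number of summands is below about a quarter of the logarithm of the sample size. Duval~\cite{Duval} shows by matching moments that consistency fails when that mean is a power of the sample size. Those results concern identically distributed sums with the zeros observed. For our problem, we find the error throughout the range between the two regimes. The use of Chebyshev polynomials for both an estimator and a lower bound follows work on support size estimation~\cite{WY}.

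\subsection{Contributions}
Under the model of Section~\ref{sec:model}, we establish the following.
\begin{itemize}
\item \emph{A sharp dose law.} For responses in $[a,b]$ and growing yields, we give matching upper and lower bounds on the calibration error in three regimes. Any fixed accuracy costs a dose that is only polynomial in the yield.
\item \emph{No first-order cost for an unknown sample and beam.} The upper bounds allow arbitrary images and currents within fixed ratios. The lower bounds hold for a featureless sample with every ion counted.
\item \emph{Self-calibration at bounded yield.} The error is $O(n^{-1/2})$ for responses in $[a,b]$. It is $n^{-1/2+o(1)}$ over classes of light-tailed responses that contain the Gaussian model.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:model} gives the model and the two theorems. Section~\ref{sec:typical} constructs an explicit estimator from pulses of typical height, and Section~\ref{sec:small} constructs one from the rare small pulses. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:general} treats unbounded responses, and Section~\ref{sec:conclusion} discusses limitations.

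\section{Abstract Model with an Uncalibrated Instrument}
\label{sec:model}

We use the model of~\cite{APG}, with an unknown distribution in place of the Gaussian response. Incident particles are called ions.

\subsection{Time-Resolved Measurement Model}
Pixels $i=1,\ldots,n$ are independent. Pixel $i$ receives a $\mathrm{Poisson}(\lambda_i)$ number of ions, and each ion produces a $\mathrm{Poisson}(\eta_i)$ number of detected SEs. Each SE contributes an independent voltage with distribution $F$ and mean $c_1>0$. An ion with at least one SE produces a pulse whose height is the sum of these voltages, and other ions go unseen. We observe the pulse heights at every pixel.

The doses $\lambda_i$, the yields $\eta_i$, and $F$ are all unknown. Our target is the \emph{calibration constant}
\[
g=1/c_1 ,
\]
the number of SEs per volt. The mean pulse height multiplied by $g$ equals $\eta/(1-e^{-\eta})$, which determines $\eta$. An error in $g$ is shared by all pixels, so spatial averaging does not reduce it.

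\subsection{Pulse Height Distribution}
For a finite signed measure $\nu$, let $\expc(\nu)=\sum_{j\ge0}\nu^{*j}/j!$. For $\nu\ge0$, let $P_\nu=e^{-\nu(\R)}\expc(\nu)$ be the compound Poisson distribution. Define
\[
\xi=c_1\eta,\qquad q=\frac1{e^\eta-1},\qquad \alpha(du)=g\,u\,F(du),
\]
\[
\phi(z)=\int e^{zu}\,dF,\qquad f(z)=\int e^{zu}\,d\alpha=g\,\phi'(z).
\]
The voltage due to one ion has distribution $P_{\eta F}$, and a pulse height $U$ has distribution
\begin{equation}\label{eq:Q}
Q_\eta=q\big(\expc(\eta F)-\delta_0\big)=(1+q)P_{\eta F}-q\delta_0 .
\end{equation}
Let $\mathsf D$ denote multiplication of a measure by $u$. It obeys the product rule for convolutions, which gives Panjer's identity~\cite{Panjer}:
\begin{equation}\label{eq:panjer}
\mathsf D\expc(\nu)=\mathsf D\nu*\expc(\nu),\qquad \mathsf DQ_\eta=q\xi\,\alpha*\expc(\eta F).
\end{equation}
The $j$th cumulant of $P_{\eta F}$ is $\xi\int u^{j-1}d\alpha$. Hence, for $p\ge1$,
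\begin{equation}\label{eq:moments}
\E[U^p]=(1+q)\,\xi\,\pi_p(\xi),
\end{equation}
where $\pi_p$ is monic of degree $p-1$, with coefficients that are polynomials in the moments of $\alpha$. In particular, $\pi_1=1$ and $\pi_2(\xi)=\xi+\bar\alpha$, where a bar denotes the mean of a measure.

\subsection{Fundamental Limits}
Fix $0<a<b$, $0<\theta\le a/b$, and $K\ge1$. For $H\ge1$, consider all configurations with
\begin{equation}\label{eq:class}
F([a,b])=1,\qquad \lambda_i\in[1/K,K],\qquad \eta_i\in[\theta H,H].
\end{equation}
The total dose is then of order $n$. Let $\varepsilon(n,H)$ be the infimum of those $\varepsilon$ for which some estimator satisfies $\mathrm P(|\gh/g-1|\le\varepsilon)\ge2/3$ throughout \eqref{eq:class}. Define $\gamma>0$ by
\[
\cosh\gamma=\frac{b+a}{b-a}.
\]
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(a,b,\theta,K)$ and may change from line to line.

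\begin{theorem}\label{thm:main}
Let $H\to\infty$ and $n=n(H)$.
\begin{enumerate}
\item[(a)] If $k\ge2$ is a fixed integer, $n/H^{k-2}\to\infty$, and $n/H^{k-1}\to0$, then
\[
\varepsilon(n,H)\to\frac1{\cosh(k\gamma)} .
\]
\item[(b)] If $\log n/\log H\to\infty$ and $\limsup(\log n)/H<1$, then
\[
\log\frac1{\varepsilon(n,H)}\sim\frac{\gamma\log n}{\log(H\log n)} .
\]
\item[(c)] If $\liminf(\log n)/H>1$, then
\[
\log\frac1{\varepsilon(n,H)}\sim\frac{\log n-H}{2}.
\]
\end{enumerate}
All three statements remain true if the yields are known to be equal, every dose is known to be $1$, and the ion counts are revealed. Moreover, for all $n\ge1$ and $H\ge1$,
\begin{equation}\label{eq:nonasymptotic}
\varepsilon(n,H)\le CH^Ce^{H/2}n^{-1/2}.
\end{equation}
\end{theorem}

For $b/a=4$, the first three levels in (a) are about 22\%, 7.4\%, and 2.5\%. Since $\varepsilon$ is nonincreasing in $n$, the theorem implies that consistent calibration as $H\to\infty$ is possible if and only if $\log H=o(\log n)$.

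At bounded yield, the support condition can be replaced by a tail condition. This admits Gaussian responses and responses arbitrarily close to zero.

\begin{theorem}\label{thm:tails}
Fix $K>1$ and $\kappa>1$. Suppose that all $\lambda_i$ and $\eta_i$ lie in $[1/K,K]$, and that $F$ is a distribution on $\R$ with
\begin{equation}\label{eq:tails}
c_1\ge1/K,\qquad \int\exp(|u|^\kappa/K)\,dF\le K .
\end{equation}
There is an estimator with $|\gh-g|\le n^{-1/2+o(1)}$ with probability tending to one, uniformly over these configurations. If instead $\kappa=1$ and $K$ is large enough, no estimator is consistent.
\end{theorem}

\subsection{Reduction to Three Pulses per Pixel}
For the upper bounds in Theorem~\ref{thm:main}, we keep the $m$ pixels that have at least three pulses, relabel them $1,\ldots,m$, and use their first three heights $U_{i1},U_{i2},U_{i3}$. Each pixel is kept with probability bounded away from zero, so $m\ge cn$ with probability $1-O(1/n)$.

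Sections~\ref{sec:typical} and~\ref{sec:small} condition on the pulse counts. The retained heights are then independent, with $U_{ij}\sim Q_{\eta_i}$, and the doses play no further role. We write $\xi_i,q_i$ for the values of $\xi,q$ at pixel $i$, and we set
\begin{equation}\label{eq:S}
S=\sum_{i=1}^m q_i\ge me^{-H}.
\end{equation}
The size of $S$ will determine which estimator to use.

\section{Calibration from Typical Pulses}
\label{sec:typical}

When ions rarely go unseen, a ratio of two sums estimates $f$ regardless of the image. Since $g=\int u^{-1}d\alpha$, it then remains to approximate $1/u$ by exponentials.

\subsection{A Three-Pulse Identity}
If $U_1,U_2,U_3$ are independent with distribution $P_{\eta F}$, then $\E[U_1e^{zU_1}]=\xi f(z)\E[e^{zU_1}]$ and $\E[U_3]=\xi$. Therefore
\begin{equation}\label{eq:three}
Z(z)=\big(U_1-f(z)U_3\big)e^{z(U_1-U_2)}
\end{equation}
has mean zero for every $\eta$. The role of $U_2$ is to center the exponent. This suggests
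\[
\widehat f(z)=\frac{\sum_iU_{i1}e^{z(U_{i1}-U_{i2})}}{\sum_iU_{i3}e^{z(U_{i1}-U_{i2})}},
\]
a ratio reminiscent of Kotlarski's identity for repeated measurements~\cite{Kotlarski}.

\subsection{Approximation by Exponentials}
\begin{lemma}\label{lem:approx}
Let $H\to\infty$, $1\le k=o(H)$, and $s=(kH)^{-1/2}$. There are $w_0,\ldots,w_{k-1}$ with $\sum_\ell|w_\ell|\le C^k(kH)^{(k-1)/2}$ and
\[
\max_{a\le u\le b}\Big|u\sum_{\ell<k}w_\ell e^{\ell su}-1\Big|\le\frac{1+o(1)}{\cosh(k\gamma)} .
\]
\end{lemma}

\begin{proof}
Put $v=(e^{su}-1)/s$. Then $u\le v\le b_s:=(e^{sb}-1)/s$. Define $\gamma_s$ as $\gamma$ was defined, with $b_s$ in place of $b$. We have $k(\gamma-\gamma_s)=O(ks)=o(1)$.

Expanding $x/\log(1+x)=\int_0^1(1+x)^t\,dt$ in powers of $x$ gives
\[
\frac1u=\frac1v+\sum_{j\ge1}G_js^jv^{j-1},\qquad |G_j|\le1 .
\]
Truncate the sum at $j=k$, with error at most $(Cs)^{k+1}=o(e^{-k\gamma})$. With $T_k$ the Chebyshev polynomial, replace $1/v$ by the polynomial
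\[
\frac1v\left[1-\frac{T_k\big((a+b_s-2v)/(b_s-a)\big)}{\cosh(k\gamma_s)}\right],
\]
with error at most $1/(u\cosh(k\gamma_s))$. The result has degree at most $k-1$ in $v$, and the absolute values of its coefficients sum to at most $C^k$. Expanding $v^j=s^{-j}(e^{su}-1)^j$ gives the weights.
\end{proof}

\subsection{Error of the Estimator}
Define $\gh_k=\sum_{\ell<k}w_\ell\widehat f(\ell s)$.

\begin{proposition}\label{prop:typical}
Let $H,m\to\infty$ with $k=o(H)$ and $S\le m^{1/3}$. Eventually, with probability at least $0.9$,
\[
\Big|\frac{\gh_k}{g}-1\Big|\le\frac{1+o(1)}{\cosh(k\gamma)}+\frac{(CkH)^{k/2}}{H\sqrt m}.
\]
\end{proposition}

\begin{proof}
Since $\sum w_\ell f(\ell s)=g\int u\sum w_\ell e^{\ell su}\,dF$, Lemma~\ref{lem:approx} accounts for the first term.

Let $0\le z\le ks=\sqrt{k/H}$, and first take $U_1,U_2,U_3$ from $P_{\eta F}$. Then
\[
\E\big[e^{4z(U_1-U_2)}\big]=e^{\eta(\phi(4z)+\phi(-4z)-2)}\le e^{CHz^2}\le C^k .
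\]
Tilting by $e^{4z(U_1-U_2)}$ leaves the three variables independent and compound Poisson. Under the tilt, $U_1-f(z)U_3$ has mean $\xi(f(4z)-f(z))=O(\sqrt{kH})$, and its cumulants of orders two to four are $O(H)$. Thus \eqref{eq:three} satisfies $(\E[Z^4])^{1/4}\le C^k\sqrt H$.

The actual variable $Z_i(z)$ at pixel $i$ is distributed as $Z(z)$ conditioned on all three heights being nonzero. The complementary event has probability at most $3q_i$. Since $\E[Z]=0$, H\"older's inequality gives
\[
|\E[Z_i]|\le C^k\sqrt H\,q_i^{3/4},\qquad \E[Z_i^2]\le C^kH .
\]
Also $\sum_iq_i^{3/4}\le m^{1/4}S^{3/4}\le\sqrt m$. Hence $\E|\sum_iZ_i(z)|\le C^k\sqrt{mH}$.

The difference $\widehat f(z)-f(z)$ is $\sum_iZ_i(z)$ divided by the denominator of $\widehat f(z)$. For every $z\ge0$, that denominator is at least $\sum_iU_{i3}\mathbf 1\{U_{i1}\ge U_{i2}\}$, which has mean at least $cmH$ and variance at most $CmH^2$. By the inequalities of Chebyshev and Markov,
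\[
\max_{\ell<k}|\widehat f(\ell s)-f(\ell s)|\le C^k(mH)^{-1/2}
\]
with probability at least $0.9$. Multiplying by $\sum|w_\ell|$ completes the proof.
\end{proof}

\section{Calibration from Small Pulses}
\label{sec:small}

When $S$ is large, pulses made of only a few SEs are available, and they permit estimation with no approximation error. We first prove a stability bound for one pixel and then combine pixels so that their residuals cannot cancel.

Set $B=4b$. For a finite signed measure $\beta$ on $[0,\infty)$, define the Hilbert seminorm
\[
\|\beta\|^2=\int_0^B\beta([0,x])^2\,dx .
\]
Minkowski's inequality gives $\|\beta*\rho\|\le\|\beta\|\,|\rho|([0,B])$. Only powers $F^{*j}$ with $j\le B/a$ charge $[0,B]$. Consequently, convolution with $\expc(\pm\eta F)$ increases the seminorm by at most a factor $CH^C$, and $Q_\eta([0,B])\le CH^Cq$.

\subsection{Stability at One Pixel}
\begin{lemma}\label{lem:stable}
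Let $\theta\le\eta\le H$ and $\tau\in\R$. Let $\beta$ be a finite signed measure on $[a,b]$, and let $\omega$ be a probability measure on $[a,b]$. Then
\[
\|\beta\|\le CH^C\,\|\beta*\expc(\eta F)-\tau\omega\| .
\]
\end{lemma}

\begin{proof}
We first show that $\omega*\expc(-\nu)$ cannot vanish on $(b,B)$ when $\nu$ is a nonzero positive measure on $[a,b]$. Suppose that it does, and let $\beta_0$ be its restriction to $[0,b]$. Then $\beta_0*\expc(\nu)=\omega$ on $[0,B)$, so $\beta_0\ne0$. Apply $\mathsf D$, use \eqref{eq:panjer}, and convolve with $\beta_0$ to get
\[
\beta_0*\mathsf D\omega-\mathsf D\beta_0*\omega=\beta_0*\mathsf D\nu*\omega
\]
on $[0,B)$. Both sides are supported in $[0,3b]$, so they agree everywhere. By Titchmarsh's theorem~\cite{Titchmarsh}, the right endpoints of the supports of nonzero compactly supported measures add under convolution. The support of the right side therefore extends at least $a$ beyond that of the left side, a contradiction.

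The pairs $(\omega,\nu)$ with $\nu(\R)\in[\theta,1]$ form a weakly compact set, on which $\omega*\expc(-\nu)$ is weakly continuous. Hence there are finitely many smooth functions $\chi_j$, compactly supported in $(b,B)$, such that
\[
\max_j\Big|\int\chi_j\,d\big(\omega*\expc(-\nu)\big)\Big|\ge c
\]
for all such pairs.

Now choose $t\in[0,a^{-1}\log H]$ so that $e^{-tu}\eta F(du)$ has mass $\min(\eta,1)$. Multiplication by $e^{-tu}$ respects convolution, and $e^{-tu}\omega(du)$ has mass at least $H^{-b/a}$. Thus
\begin{equation}\label{eq:test}
\max_j\Big|\int\chi_j(u)e^{-tu}\,d\big(\omega*\expc(-\eta F)\big)\Big|\ge cH^{-b/a}.
\end{equation}
Let $r=\|\beta*\expc(\eta F)-\tau\omega\|$. Convolving with $\expc(-\eta F)$ gives
\begin{equation}\label{eq:invert}
\|\beta-\tau\,\omega*\expc(-\eta F)\|\le CH^Cr .
\end{equation}
The functions $\chi_j(u)e^{-tu}$ vanish on the support of $\beta$, and their derivatives are bounded uniformly in $t\ge0$. Integration by parts, \eqref{eq:test}, and \eqref{eq:invert} give $|\tau|\le CH^Cr$. Substituting this into \eqref{eq:invert} proves the lemma.
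\end{proof}

\subsection{Estimation over an Unknown Image}
Let $J=\lfloor B/a\rfloor+1$. For a probability measure $\omega$ on $[a,b]$ and $p=1,\ldots,J$, form the signed measure
\[
Y_p(\omega)=\sum_{i=1}^mU_{i3}^{\,p}\,U_{i2}\Big[U_{i1}\delta_{U_{i1}}-(U_{i2}-\bar\omega)\,\omega*\delta_{U_{i1}}\Big].
\]
The first pulse tests the identity \eqref{eq:panjer}, the second stands in for the unknown $\xi_i$, and the third supplies polynomial weights.

Let $\Pi_\omega$ be the orthogonal projection onto the complement of $\omega$. Choose $\widehat\alpha$ to minimize $\sum_p\|\Pi_\omega Y_p(\omega)\|$, which is continuous in $\omega$ on a weakly compact set. Define $\gh_{\rm small}=\int u^{-1}d\widehat\alpha$.

\begin{proposition}\label{prop:small}
For all $H\ge1$ and $m\ge1$, with probability at least $0.9$,
\[
\|\widehat\alpha-\alpha\|+|\gh_{\rm small}-g|\le CH^CS^{-1/2}.
\]
\end{proposition}

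\begin{proof}
For fixed $\omega$, put $d=\|\alpha-\omega\|$ and
\[
\beta_\xi=\xi(\alpha-\omega)-(\bar\alpha-\bar\omega)\omega,\qquad \rho(\xi)=\beta_\xi*\expc(\xi gF).
\]
By \eqref{eq:Q}--\eqref{eq:moments}, the mean of $Y_p(\omega)$ is
\begin{equation}\label{eq:meanY}
y_p(\omega)=\sum_iW_i\,\pi_p(\xi_i)\big[\rho(\xi_i)+(\xi_i+\bar\alpha-\bar\omega)\omega\big],
\end{equation}
where $W_i=q_i(1+q_i)^2\xi_i^2\ge cq_i$. In particular, $\Pi_\alpha y_p(\alpha)=0$.

We can write $Y_p(\omega)-y_p(\omega)=N_1-\omega*N_2+\bar\omega\,\omega*N_3$. Each $N_j$ is a centered sum of independent weighted point masses at the $U_{i1}$, and none depends on $\omega$. The weights are monomials of bounded degree in the three heights. By \eqref{eq:moments} and the bound on $Q_\eta([0,B])$, we have $\E\|N_j\|^2\le CH^CS$. So, with probability at least $0.9$,
\[
\sup_\omega\sum_p\|Y_p(\omega)-y_p(\omega)\|\le CH^C\sqrt S .
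\]
On this event, take $\omega=\widehat\alpha$. Comparing its criterion with that of $\alpha$ yields
\begin{equation}\label{eq:residual}
\sum_p\|\Pi_\omega y_p(\omega)\|\le CH^C\sqrt S .
\end{equation}

Integration by parts gives $|\bar\alpha-\bar\omega|\le Cd$. On $[0,B]$, therefore, $\rho(\xi)$ is a polynomial in $\xi$ of degree less than $J$ whose coefficients have seminorm at most $Cd$. The $\pi_p$ are monic with bounded coefficients, so $\Pi_\omega\rho(\xi)=\sum_{p=1}^J\pi_p(\xi)\rho_p$ with $\|\rho_p\|\le Cd$. By \eqref{eq:meanY} and \eqref{eq:residual},
\begin{equation}\label{eq:square}
\sum_iW_i\|\Pi_\omega\rho(\xi_i)\|^2=\sum_p\big\langle\rho_p,\Pi_\omega y_p(\omega)\big\rangle\le CH^Cd\sqrt S .
\end{equation}

On the other hand, $\beta_\xi$ has total mass $\bar\omega-\bar\alpha$, and this mass is bounded by $C\|\beta_\xi\|$. Hence $\xi d\le C\|\beta_\xi\|$, and Lemma~\ref{lem:stable} gives $d\le CH^C\|\Pi_\omega\rho(\xi_i)\|$ for every $i$. With \eqref{eq:square}, we obtain $d^2S\le CH^Cd\sqrt S$. Finally, $|\gh_{\rm small}-g|\le Cd$ by integration by parts.
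\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:main}}
Proposition~\ref{prop:small} and \eqref{eq:S} give \eqref{eq:nonasymptotic}, since bounded $n$ is covered by enlarging $C$. The upper bound in (c) follows. In case (a), $S\le2ne^{-\theta H}\to0$, and Proposition~\ref{prop:typical} gives the upper bound.

For case (b), let
\[
k_*=\frac{\log n}{\log(H\log n)} .
\]
The assumptions imply
\begin{equation}\label{eq:kstar}
k_*\to\infty,\qquad k_*=o(H),\qquad k_*\log(Ck_*H)\sim\log n,\qquad He^{k_*}=n^{o(1)}.
\end{equation}
Fix $\delta\in(0,1)$ and put $k=\lfloor(1-\delta)k_*\rfloor$. If $S\le m^{1/3}$, the relative error of $\gh_k$ is at most $3e^{-\gamma k}+n^{-\delta/2+o(1)}$. If $S\ge m^{1/5}$, that of $\gh_{\rm small}$ is at most $n^{-1/10+o(1)}$. Each bound holds with probability at least $0.9$, and each is $O(e^{-\gamma k})$.

To choose between them, count the pixels with $U_{i1}\le b$. Use $\gh_k$ if this count is at most $m^{1/4}$, and use $\gh_{\rm small}$ otherwise. The count has mean between $\theta S$ and $CH^CS$, and its variance is at most its mean. With probability tending to one, the rule therefore selects $\gh_k$ when $S<m^{1/5}$ and $\gh_{\rm small}$ when $S>m^{1/3}$. Between these values, both bounds apply. The error is thus $O(e^{-\gamma k})$ with probability at least $0.8-o(1)$. Letting $\delta\to0$ proves the upper bound in (b).

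\section{Lower Bounds with an Ion Count Oracle}
\label{sec:lower}

We now take a featureless sample with every dose equal to $1$, and we reveal every ion. The data reduce to $M\sim\mathrm{Poisson}(n)$ independent draws from $P_\nu$, where $\nu=\eta F$. We construct two measures $\nu$ with different masses and the same first $k$ moments, and we bound the Fisher information along the segment between them.

\subsection{Two Instruments with Matching Moments}
Fix $a<a'<b'<b$, and define $\gamma'>\gamma$ from $[a',b']$ as $\gamma$ was defined from $[a,b]$. Evaluation at $0$ of a polynomial of degree at most $k$ is a linear combination of its values at the $k+1$ Chebyshev extremal points of $[a',b']$. The Lagrange weights alternate in sign. They thus form a signed measure with mass $1$, total variation $\cosh(k\gamma')$, and vanishing moments of orders $1,\ldots,k$.

Divide its positive and negative parts by $\cosh(k\gamma')$. Then average each over dilations by a factor uniform on $[1,\sqrt{b/b'}]$. This gives positive measures $\Delta_\pm$ on $[a,b]$ with equal moments of orders $1,\ldots,k$ and
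\[
\Delta_\pm(\R)=\frac{1\pm\mu}{2},\qquad \mu=\frac1{\cosh(k\gamma')} .
\]
Let $\psi$ be the probability density proportional to $(u-a)^2(b-u)^2$ on $[a,b]$. The measures $\Delta_\pm$ have bounded densities on a fixed compact subset of $(a,b)$, so $\Delta_++\Delta_-\le C\psi$. In this section, constants may also depend on $a'$ and $b'$, but not on $k$.

For $h,t>0$, define
\[
\nu_x=h\psi+t\big((1-x)\Delta_-+x\Delta_+\big),\qquad 0\le x\le1 .
\]
Put $\Delta=\Delta_+-\Delta_--\mu\delta_0$. This measure annihilates polynomials of degree at most $k$, and
\begin{equation}\label{eq:path}
\frac{d}{dx}P_{\nu_x}=t\,P_{\nu_x}*\Delta .
\end{equation}

\subsection{Fisher Information}
For a signed measure $\sigma$, write $\chi^2(\sigma\mid P)=\int(d\sigma/dP)^2dP$. This quantity does not increase when both arguments are convolved with the same probability measure. By \eqref{eq:path}, the Fisher information about $x$ in one draw is therefore at most $t^2\mathcal I$, where
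\[
\mathcal I=\chi^2(P_{h\psi}*\Delta\mid P_{h\psi}).
\]

\begin{lemma}\label{lem:FI}
Fix $\zeta\in(0,1/2)$. For all sufficiently large $h$ and $1\le k\le\zeta h-1$,
\[
\mathcal I\le\Big(\frac{C}{kh}\Big)^{k+1}+Ce^{-h(1-\zeta+\zeta\log\zeta)},
\]
where $C$ may also depend on $\zeta$.
\end{lemma}

\begin{proof}
Write $\psi_N=\psi^{*N}$, $p_N=e^{-h}h^N/N!$, $j=k+1$, and $N_0=\lceil\zeta h\rceil$. Split $P_{h\psi}*\Delta=\sum_Np_N\,\psi_N*\Delta$ into $\sigma_{\rm low}$, containing the terms with $N<N_0$, and the remainder $\sigma_{\rm high}$. It suffices to bound the two parts separately.

\emph{Few summands.} Since $p_N\le p_{N+1}$ for $N<N_0$,
\[
|\sigma_{\rm low}|\le C\sum_{N<N_0}p_N(\psi_{N+1}+\psi_N)\le2C\sum_{N\le N_0}p_N\psi_N .
\]
Thus $\chi^2(\sigma_{\rm low}\mid P_{h\psi})\le C\sum_{N\le N_0}p_N$. The Chernoff bound gives the second term in the lemma.

\emph{Derivatives of $\psi_N$.} The density $\psi$ is continuously differentiable on $\R$. Its score $\ell=\psi'/\psi$ has mean zero and finite variance $I$. Let $A_1,\ldots,A_N$ be independent with density $\psi$, where $N\ge j$. Since $\psi_N^{(j)}=(\psi')^{*j}*\psi_{N-j}$, the ratio $\psi_N^{(j)}/\psi_N$ is the conditional mean of $\ell(A_1)\cdots\ell(A_j)$ given $A_1+\cdots+A_N$. The same holds for every choice of $j$ indices, and distinct choices give orthogonal products. Averaging over these choices, as for a degenerate U-statistic, gives
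\begin{equation}\label{eq:higher}
\int\frac{(\psi_N^{(j)})^2}{\psi_N}\le\frac{I^j}{\binom Nj}\le\Big(\frac{jI}{N}\Big)^j .
\end{equation}

\emph{Shifts of $\psi_N$.} Fix an integer $N_1>4a/(b-a)$. We claim that
\begin{equation}\label{eq:shift}
\psi_N(u-y)\le C\big(\psi_N(u)+\psi_{N+2}(u)\big),\qquad 0\le y\le b,\quad N\ge N_1 .
\end{equation}
The density $\psi_{N_1}$ is symmetric and log-concave, so it is nondecreasing up to $N_1(a+b)/2$. On $[N_1(a+b)/2,(N_1+1)b]$, the density $\psi_{N_1+2}$ is bounded below. To the right of that interval, the left side vanishes. This proves \eqref{eq:shift} for $N_1$, and convolution extends it to all $N\ge N_1$.

\emph{Many summands.} Let $r(y)=\int(u-y)_+^k\,d\Delta(u)/k!$ for $0\le y\le b$. Then $\|r\|_1\le b^j/j!$, and Taylor's formula gives
\[
\sigma_{\rm high}(u)=(-1)^j\sum_{N\ge N_0}p_N\int_0^b\psi_N^{(j)}(u-y)\,r(y)\,dy .
\]
Set $v_N=1+p_N/p_{N+2}$. Then $p_N/v_N\le\min(p_N,p_{N+2})$ and $\sum_Np_Nv_N\le8$. By the Cauchy--Schwarz inequality,
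\[
\sigma_{\rm high}(u)^2\le
\Bigg[\sum_{N\ge N_0}\frac{p_N}{v_N}\,(\psi_N*|r|)(u)\Bigg]
\Bigg[\sum_{N\ge N_0}p_Nv_N\bigg(\frac{(\psi_N^{(j)})^2}{\psi_N}*|r|\bigg)(u)\Bigg].
\]
By \eqref{eq:shift}, the first bracket is at most $C\|r\|_1\sum_{N\ge1}p_N\psi_N(u)$. Divide by this last sum, integrate, and apply \eqref{eq:higher}:
\[
\chi^2(\sigma_{\rm high}\mid P_{h\psi})\le C\Big(\frac{b^j}{j!}\Big)^2\Big(\frac{jI}{\zeta h}\Big)^j\le\Big(\frac{C}{kh}\Big)^{k+1}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:main}}
The score of $M$ draws has $L^1$ norm at most $t\sqrt{M\mathcal I}$. Integrating over $x$ and averaging over $M$ shows that the data under $\nu_0$ and $\nu_1$ are within total variation distance $\frac t2\sqrt{n\mathcal I}$.

The two yields are $h+t(1\mp\mu)/2$. Since $\int u\,d\nu_0=\int u\,d\nu_1$, the two calibration constants are proportional to these yields. An estimator with relative error below $t\mu/(2h+t)$ would distinguish the instruments with probability $2/3$, forcing the distance to be at least $1/3$. Provided that both yields lie in $[\theta H,H]$, we conclude that
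\begin{equation}\label{eq:twopoint}
nt^2\mathcal I\le\frac14\quad\Longrightarrow\quad\varepsilon(n,H)\ge\frac{t}{2h+t}\cdot\frac1{\cosh(k\gamma')} .
\end{equation}
In each case below, $\delta>0$ is small and fixed.

\subsubsection{Case (a)}
Take $h=\delta H$ and $t=2(1-\delta)H/(1+\mu)$. The larger yield is $H$, and the ratio of the yields is at least $(1-\mu)/(1+\mu)\ge a/b\ge\theta$. Lemma~\ref{lem:FI} gives $nt^2\mathcal I=O(nH^{1-k})\to0$. Apply \eqref{eq:twopoint}, and let $\delta\to0$ and $\gamma'\to\gamma$.

\subsubsection{Case (b)}
Take $h=(1-\delta)H$, $t=\delta H$, and $k=\lceil(1+\delta)k_*\rceil$. By \eqref{eq:kstar}, the first term in Lemma~\ref{lem:FI} is at most $n^{-1-\delta+o(1)}$. Because $\limsup(\log n)/H<1$, the second is at most $n^{-1}e^{-\delta H}$ when $\delta$ and $\zeta$ are small enough. Thus $nt^2\mathcal I\to0$, and
\[
\log(1/\varepsilon)\le(1+\delta)\gamma'k_*+O(1).
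\]
Again let $\delta\to0$ and $\gamma'\to\gamma$.

\subsubsection{Case (c)}
Take $h=H-1$ and $k=\lceil H/\log H\rceil$. The first term in Lemma~\ref{lem:FI} is $e^{-(2+o(1))H}$, so $\mathcal I\le e^{-(1-\delta)H}$ for small $\zeta$. Choose $t=\frac12n^{-1/2}e^{(1-\delta)H/2}\le1$. Then \eqref{eq:twopoint} gives
\[
\varepsilon\ge n^{-1/2}e^{(1-\delta)H/2-o(H)}.
\]
Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:main}.

\section{Calibration with Unbounded Responses}
\label{sec:general}

We turn to Theorem~\ref{thm:tails}, and constants now depend on $(K,\kappa)$. Growth of entire functions takes the place of the support argument in Lemma~\ref{lem:stable}. We eliminate an exponential by differentiation, as in Borel's proof of Picard's theorem. Analyticity also underlies Ibragimov's uniqueness theorem for infinitely divisible distributions known on a half-line~\cite{Ibragimov}.

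\subsection{Extrapolation of Entire Functions}
Let $p=\kappa/(\kappa-1)$ and $X=2K\log\log n$. Call an entire function \emph{moderate} if it is bounded by $C\exp(C|z|^p)$. By \eqref{eq:tails} and Young's inequality, $f$ and its derivatives are moderate. Every moderate function is at most $n^{o(1)}$ on the disk $|z|\le X$.

\begin{lemma}\label{lem:extrap}
If $w$ is moderate and $I\subset[0,X]$ is an interval of length one, then
\[
\sup_{|z|\le X}|w(z)|\le n^{o(1)}\big(\|w\|_{L^2(I)}+n^{-1}\big).
\]
\end{lemma}

\begin{proof}
The $j$th Taylor coefficient of $w$ is at most $C(C/j)^{j/p}$ in modulus. For large $n$, the Taylor polynomial of degree $N=\lceil3p\log n/\log\log n\rceil$ is therefore within $1/n$ of $w$ on the disk. Expanding in the Legendre polynomials of $I$ bounds this polynomial on the disk by $(CX)^{N+1}=n^{o(1)}$ times its $L^2(I)$ norm.
\end{proof}

\subsection{The Estimator}
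Keep the pixels with at least four pulses, and condition on the pulse counts. With probability tending to one, at least $cn$ pixels are kept. Let $G$ be the empirical distribution of their yields. The average of $\exp(z_1U_{i1}+\cdots+z_4U_{i4})$ over these pixels has mean
\[
\Phi(z_1,\ldots,z_4)=\int\prod_{\ell=1}^4A_\eta(z_\ell)\,dG(\eta),\qquad A_\eta(z)=q\big(e^{\eta\phi(z)}-1\big).
\]
Its variance is $O(1/n)$ on the torus $|z_1|=\cdots=|z_4|=2$. Fit $\Phi$ to the average in $L^2$ of this torus, over the weakly compact set of pairs $(F,G)$ with $F$ satisfying \eqref{eq:tails} and $G$ a distribution on $[1/K,K]$.

Use subscript $1$ for the true pair and $2$ for the fitted pair, and let $\gh=g_2$. Put $\epsilon=n^{-1/2}\log n$. By Markov's inequality and Cauchy's formula, with probability tending to one, the derivatives of $\Phi_1-\Phi_2$ of order at most two in each variable are $O(\epsilon)$ on $[0,1]^4$. We work on this event.

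\subsection{Recovering the Shape of the Response}
Let $d=\max_{[0,1]}(|f_1-f_2|+|f_1'-f_2'|)$. In either model, the function $L=A_\eta'=(1+q)\xi fe^{\eta(\phi-1)}$ satisfies $L'/L=f'/f+\xi f$. Hence the quadratic expression
\[
R_j[L]=L(0)\,(L'f_j-Lf_j')-\big(L'(0)-L(0)f_j'(0)\big)Lf_j^2
\]
vanishes whenever $L$ comes from model $j$.

At any $z\in[0,1]$, the average $\int R_2(R_2-R_1)\,dG$ is a linear combination of derivatives of $\Phi$ with coefficients $O(d)$. It equals $\int R_2^2\,dG_1$ in model $1$ and zero in model $2$. Thus $\int R_2^2\,dG_1\le C\epsilon d$. Integrating over $z$, we find a true yield $\eta$ for which $\int_0^1R_2^2\,dz\le C\epsilon d$.

Fix that yield and its $\xi$, and set $\xi_*=\xi+f_1'(0)-f_2'(0)$. Substitution gives
\[
w:=\frac{f_1R_2}{L(0)L}=f_1'f_2-f_1f_2'+f_1f_2(\xi f_1-\xi_*f_2).
\]
This function is moderate. Convexity of $\phi_j$ gives $f_j\ge1$ on $[0,\infty)$, so $L\ge\xi\ge K^{-2}$ there. Put $\Omega=\sqrt{\epsilon d}+n^{-1}$. Lemma~\ref{lem:extrap} now gives $|w|\le n^{o(1)}\Omega$ on $[0,X]$.

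The function $y=\xi f_1/f_2-\xi_*$ solves $y'+\xi f_1y=\xi w/f_2^2$. Therefore
\[
|y(x)|\le|y(0)|\,e^{-\eta(\phi_1(x)-1)}+n^{o(1)}\Omega,\qquad 0\le x\le X .
\]
Jensen's inequality gives $\phi_1(x)\ge e^{x/K}$, so the first term is $O(1/n)$ on $[X-1,X]$. The moderate function $\xi f_1-\xi_*f_2=yf_2$ is thus at most $n^{o(1)}\Omega$ on that interval. By Lemma~\ref{lem:extrap}, the same bound holds on the disk $|z|\le X$. Evaluation at $0$ bounds $\xi-\xi_*$, and hence $f_1-f_2$ on the disk. It follows that $d\le n^{o(1)}\Omega$, which gives $d\le n^{-1/2+o(1)}$.

\subsection{Recovering the Scale}
Define the moderate functions
\[
\Gamma_j(v)=\int(1+q)\big(e^{v\eta/g_j}-1\big)\,dG_j(\eta).
\]
Since $(1+q)(1-e^{-\eta})=1$, they satisfy
\[
\Gamma_j\Big(\int_0^zf_j\Big)=\Phi_j(z,0,0,0)-1,\qquad \Gamma_j(-g_j)=-1 .
\]
As $z$ ranges over $[0,1]$, the integral $\int_0^zf_1$ covers $[0,1]$. The first identity therefore gives $|\Gamma_1-\Gamma_2|\le C(\epsilon+d)$ on $[0,1]$. By the second identity and Lemma~\ref{lem:extrap},
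\[
|\Gamma_2(-g_1)-\Gamma_2(-g_2)|=|\Gamma_2(-g_1)-\Gamma_1(-g_1)|\le n^{-1/2+o(1)} .
\]
Since $\Gamma_2'\ge c$ on $[-K,0]$, we obtain $|g_1-g_2|\le n^{-1/2+o(1)}$.

\subsection{Failure for Exponential Tails}
Let $F_\eta$ have density $(e^{-u}-e^{-e^\eta u})/(\eta u)$ on $u>0$. By Frullani's integral, it has mass one, and $P_{\eta F_\eta}$ has moment generating function
\[
\frac{1-ze^{-\eta}}{1-z}=e^{-\eta}+\frac{1-e^{-\eta}}{1-z},\qquad z<1 .
\]
The pulse heights are thus standard exponential for every $\eta$. With dose $1/(1-e^{-\eta})$, the distribution of the pulse counts does not depend on $\eta$ either. However, $c_1=(1-e^{-\eta})/\eta$ does. For $\kappa=1$ and large $K$, the choices $\eta=1$ and $\eta=2$ are both admissible and give identically distributed data. This completes the proof of Theorem~\ref{thm:tails}.

\section{Conclusion}
\label{sec:conclusion}

For the response classes studied here, a TR micrograph determines its own physical scale without a reference sample or a current reading. For responses in $[a,b]$ at high yield, each additional factor of $H$ in a polynomial dose buys one more moment of the response. Near $\log n=H$, pulses made of only a few SEs begin to appear, and the error starts to fall as a power of the dose.

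The analysis assumes that SE emission is Poisson and that pulse heights are measured without overlap, baseline noise, or a discriminator threshold. As in~\cite{APG}, the yield includes the detection efficiency. Theorem~\ref{thm:main} does not determine the exact behavior on the boundaries $n\asymp H^{k-1}$ and $\log n\sim H$. The constants are not optimized, and we have not tested the estimators on data. The estimator $\gh_k$ is explicit, but efficient computation of the two minimum-distance estimators remains open.

\begin{thebibliography}{99}
\bibitem{Peng20} M.~Peng, J.~Murray-Bruce, K.~K. Berggren, and V.~K. Goyal, ``Source shot noise mitigation in focused ion beam microscopy by time-resolved measurement,'' \emph{Ultramicroscopy}, vol.~211, no.~112948, 2020.
\bibitem{Peng21} M.~Peng, J.~Murray-Bruce, and V.~K. Goyal, ``Time-resolved focused ion beam microscopy: Modeling, estimation methods, and analyses,'' \emph{IEEE Trans. Comput. Imaging}, vol.~7, pp. 547--561, 2021.
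\bibitem{ICAM} A.~Agarwal \emph{et al.}, ``Shot noise-mitigated secondary electron imaging with ion count-aided microscopy,'' arXiv:2311.07003.
\bibitem{APG} A.~Agarwal, M.~Peng, and V.~K. Goyal, ``Continuous-time modeling and analysis of particle beam metrology,'' \emph{IEEE J. Sel. Areas Inform. Theory}, vol.~4, pp. 61--74, 2023.
\bibitem{NS} J.~Neyman and E.~L. Scott, ``Consistent estimates based on partially consistent observations,'' \emph{Econometrica}, vol.~16, pp. 1--32, 1948.
\bibitem{Seidel} S.~W. Seidel, L.~Watkins, M.~Peng, A.~Agarwal, C.~Yu, and V.~K. Goyal, ``Online beam current estimation in particle beam microscopy,'' \emph{IEEE Trans. Comput. Imaging}, vol.~8, pp. 521--535, 2022.
\bibitem{Saldanha} R.~Saldanha, L.~Grandi, Y.~Guardincerri, and T.~Wester, ``Model independent approach to the single photoelectron calibration of photomultiplier tubes,'' arXiv:1602.03150.
\bibitem{BG} B.~Buchmann and R.~Gr\"ubel, ``Decompounding: An estimation problem for Poisson random sums,'' \emph{Ann. Statist.}, vol.~31, pp. 1054--1074, 2003.
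\bibitem{DK} C.~Duval and J.~Kappus, ``An adaptive procedure for Fourier estimators: Illustration to deconvolution and decompounding,'' arXiv:1802.05104.
\bibitem{Duval} C.~Duval, ``When is it no longer possible to estimate a compound Poisson process?'' \emph{Electron. J. Statist.}, vol.~8, pp. 274--301, 2014.
\bibitem{WY} Y.~Wu and P.~Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, vol.~47, pp. 857--883, 2019.
\bibitem{Panjer} H.~H. Panjer, ``Recursive evaluation of a family of compound distributions,'' \emph{ASTIN Bull.}, vol.~12, pp. 22--26, 1981.
\bibitem{Kotlarski} I.~Kotlarski, ``On characterizing the gamma and the normal distribution,'' \emph{Pacific J. Math.}, vol.~20, pp. 69--76, 1967.
\bibitem{Titchmarsh} E.~C. Titchmarsh, ``The zeros of certain integral functions,'' \emph{Proc. London Math. Soc.}, vol.~25, pp. 283--302, 1926.
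\bibitem{Ibragimov} I.~A. Ibragimov, ``On determining an infinitely divisible distribution function by its values on a half-line,'' \emph{Theory Probab. Appl.}, vol.~22, pp. 384--390, 1978.
\end{thebibliography}

\end{document}
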